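\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\pol}{\mathrm{pol}}

\title{Minimal Realization of Recurrent Neural ODEs Is Undecidable}
\author{Claude}
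\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that no algorithm computes the least number of state variables needed to reproduce the input-output map of a Long Short-Term Memory neural ODE (ODE-LSTM), even up to a prescribed additive error. This holds for polynomial, rational, analytic and $C^1$ realizations on Euclidean space. It holds already for networks with the usual activations, one binary input, one output and bilinear cell dynamics. The proof rests on upper and lower bounds for the excess of the minimal dimension over the transcendence degree of the observation algebra. Both bounds are ranks of integer matrices. We also show that it is undecidable whether a given polynomial system is minimal.
\end{abstract}

\section*{Introduction}

Long Short-Term Memory networks \cite{HS} are a standard model for sequential data. Their continuous-time analogs, the ODE-LSTMs, are neural ODEs \cite{Chen} driven by an input. They are therefore control systems, and one can ask the basic question of realization theory about them: how many state variables does a given input-output (i-o) map need? For linear and bilinear systems realized within their own class, the answer is the rank of a Hankel matrix, and linear algebra produces a minimal model \cite{DIR}.

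Gonzalez, Defourneau, Hajri and Petreczky \cite{GDHP}, following \cite{DP}, started a realization theory of ODE-LSTMs by embedding them into polynomial systems. They work in the class $\mathcal F$ of analytic systems
\begin{equation}\label{eq:sys}
\dot\xi(t)=f_{u(t)}(\xi(t)),\qquad y(t)=h(\xi(t)),\qquad \xi(0)=\xi_0\in\R^n,
\end{equation}
where $u$ is piecewise constant with values in a finite set. The role of the Hankel rank is played by the transcendence degree of the observation algebra, and they obtain sufficient conditions for minimality. Their reason for passing to polynomial systems is algorithmic: computer algebra should then apply to equivalence, to checking minimality, and to reduction to a minimal system.

Equivalence of polynomial systems can indeed be decided with chains of ideals (see for instance \cite{Boreale}). We show that the other two problems have no algorithmic solution. More precisely:
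\begin{itemize}
\item We prove that the minimal dimension of a realization of a given ODE-LSTM cannot be computed, or approximated within any additive constant. This holds in $\mathcal F$, in the polynomial class, and in every class between the polynomial and the $C^1$ systems (Theorem~\ref{thm:main}).
\item We identify what the transcendence degree misses. For the networks that we construct, the number of additional state variables is governed by a rank minimization problem over $\Z$, which can be prescribed freely (Proposition~\ref{prop:rank}).
\item We prove that minimality of a given polynomial system is undecidable (Theorem~\ref{thm:check}).
\end{itemize}
The networks in the first two results do not simulate any computation. Their cells form a switched linear system with two modes, which is controllable and observable on an explicit manifold of known dimension. So the first result is also a theorem on exact nonlinear reduction of bilinear systems.

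\textbf{Related work:} If the state space may be any manifold or variety, or if realizations need only be local, the minimal dimension is given by a rank or a transcendence degree \cite{Sussmann,Jakubczyk,Bart,NvS,NP}. Here, as in \cite{GDHP} and in any implemented model, the dimension is the number of state variables. Minimality within a fixed recurrent architecture was studied in \cite{AS}, and minimization of polynomial ODEs by linear aggregation is algorithmic \cite{Boreale}. Liu \cite{Liu} recently proved that minimal positive realization of linear systems is $\exists\R$-complete. Topological obstructions to Euclidean latent dynamics are discussed in \cite{KS}. We know of no earlier undecidability result for the minimal dimension of \eqref{eq:sys}.

The closest work in method is that of Manin and Weinberger \cite{MW}, who proved that immersibility and embeddability of manifolds in $\R^n$ are undecidable in many even codimensions. From them and from \cite{CKMVW} we take the idea of writing Diophantine equations into the cup products of a cell complex. We also follow \cite{MW} in using characteristic classes and an extra Euclidean factor. Their theorem does not imply ours. A realization may have unobservable states, and so can be much smaller than any immersion of the canonical state manifold (Example~\ref{ex:cp}). Moreover, their algorithm for odd codimensions computes the immersion dimension up to an error of one, whereas our gap is unbounded.

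\section{Preliminaries}

\subsection{Realizations and minimal dimension}

A system \eqref{eq:sys} \emph{realizes} an i-o map $p$ if, for every piecewise constant input $u$ with finitely many switches, the solution exists on $[0,\infty)$ and has output $p(u)$. The system is \emph{polynomial} if the $f_u$ and $h$ are polynomial maps on $\R^n$. It is $C^1$ if they are $C^1$ maps on an open subset of $\R^n$.

For a class $\mathcal C$ of systems, $\mu_{\mathcal C}(p)$ denotes the least dimension $n$ of a realization of $p$ in $\mathcal C$. We write $\mu_\pol$ and $\mu_1$ for the two classes just defined. A polynomial realization of $p$ is \emph{minimal} if its dimension is $\mu_\pol(p)$.

The \emph{observation algebra} $\cA_{obs}(p)$ is generated by the components of $p$ and their iterated derivatives along constant inputs \cite{GDHP}. In a smooth realization, it is the algebra generated by $h$ and its iterated Lie derivatives, restricted to the reachable set.

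\subsection{ODE-LSTMs}

Let $\sigma(x)=1/(1+e^{-x})$, and let $\odot$ be the entrywise product. With the usual activations, the ODE-LSTM of \cite{GDHP} is
\[
\dot x=\mathfrak U^0x+g^2\odot x+g^3\odot g^1,\qquad \dot z=g^4,\qquad y=C(x^T,z^T)^T,
\]
where $g^i=\sigma_i\big(\mathfrak U^i(z\odot\tanh x)+\mathfrak W^iu+b^i\big)$, with $\sigma_1=\tanh$ and $\sigma_2=\sigma_3=\sigma_4=\sigma$.

\begin{definition}
Such a network is \emph{elementary} if $u\in\{0,1\}$, the output is a scalar depending only on $x$, all weights other than $\mathfrak U^0,\mathfrak W^2,C$ vanish, and $\mathfrak U^0$, $C$, $\sigma(\mathfrak W^2)$ and the initial state are rational.
\end{definition}

An elementary ODE-LSTM is described by finitely many rational numbers. Its cells obey
\begin{equation}\label{eq:bil}
\dot x=(\hat A+u\hat B)x,\qquad \hat A=\mathfrak U^0+\tfrac12I,\quad \hat B=\operatorname{diag}\big(\sigma(\mathfrak W^2)-\tfrac12\big).
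\end{equation}
Every rational $\hat A$ occurs, together with every rational diagonal $\hat B$ with entries in $(-\frac12,\frac12)$.

\subsection{Results used in the proofs}

\begin{itemize}
\item[(R1)] There is a polynomial $\Theta\in\Z[a,x_1,\dots,x_k]$ for which the set $\mathcal D$ of those $a\in\mathbb N$ such that $\Theta(a,\cdot)$ has an integer zero is not recursive \cite{Mat}. We fix $\Theta$ and $\mathcal D$.
\item[(R2)] For a linear action of a compact Lie group, the algebra of invariant polynomials is finitely generated, and every smooth invariant function is a smooth function of the generators \cite{Schwarz}. If the group and the action are defined over $\Q$, generators can be computed \cite{Derksen}.
\item[(R3)] If $A_0,A_1$ generate the Lie algebra of a Lie group, then some map $(t_1,\dots,t_l)\mapsto e^{t_1A_{u_1}}\cdots e^{t_lA_{u_l}}$ is a submersion at a point with all $t_i>0$ \cite{Krener}.
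\item[(R4)] A smooth affine $\R$-variety of dimension $z$ has a closed embedding in $\mathbb A^{2z+1}$ \cite{Srinivas}. A stably free module of rank greater than $z$ over its coordinate ring is free \cite{Bass}.
\item[(R5)] (Zariski's main theorem.) If $\mathcal E$ is a quasi-finite $\cA$-algebra of finite type, there is a subalgebra $\cB\subset\mathcal E$, finite over $\cA$, such that $\Spec\mathcal E\to\Spec\cB$ is an open immersion \cite[Tag 00QB]{Stacks}.
\item[(R6)] Let $K$ be a finite complex with only even cells. The Chern character is injective on its complex K-theory, and a stably trivial complex bundle of rank at least $\frac12\dim K$ is trivial. The sphere $S^{2m}$ carries a complex bundle of rank $m$ whose Chern character is $m$ plus a generator of $H^{2m}(S^{2m};\Z)$ \cite{AH,Hus}.
\item[(R7)] Sheaf cohomology with constant coefficients is homotopy invariant. For a metrizable space it vanishes above the covering dimension. On a compact Hausdorff space, cohomology commutes with direct limits of sheaves. Every continuous map has a natural multiplicative Leray spectral sequence \cite{Bredon}.
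\end{itemize}
Cohomology means sheaf cohomology, with integer coefficients unless stated otherwise.

\section{Minimal realization of dynamical neural networks}

\subsection{The minimal dimension is not computable}

\begin{theorem}\label{thm:main}
For every integer $r\ge4$ there are an integer $d$ and an algorithm that, given $a\in\mathbb N$, returns an elementary ODE-LSTM whose i-o map $p_a$ satisfies $\trdeg\cA_{obs}(p_a)=d$ and the following.
\begin{enumerate}
\item If $a\in\mathcal D$, then $p_a$ has a polynomial realization of dimension at most $d+r+3$.
\item If $a\notin\mathcal D$, then every $C^1$ realization of $p_a$ has dimension at least $d+2r$.
\end{enumerate}
\end{theorem}

The proof is given in Subsection~\ref{ss:main}.

\begin{corollary}\label{cor}
Let $\mathcal C$ be a class of $C^1$ systems that contains the polynomial systems, for instance $\mathcal F$. For the i-o maps $p$ of elementary ODE-LSTMs, the following hold.
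\begin{enumerate}
\item There is a fixed $n$ for which it is undecidable whether $\mu_{\mathcal C}(p)\le n$.
\item No algorithm computes $\mu_{\mathcal C}(p)$ with bounded additive error. In particular, none returns a realization of least dimension.
\item No sound and effectively checkable system of certificates proves all true lower bounds on $\mu_{\mathcal C}(p)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\mu_1\le\mu_{\mathcal C}\le\mu_\pol$. For the first point take $r=4$ and $n=d+7$. An algorithm with error at most $e$ would decide $\mathcal D$ as soon as $r-3>2e$. Certificates as in the third point would enumerate the complement of $\mathcal D$. Since $\mathcal D$ is recursively enumerable, it would then be recursive.
\end{proof}

The theorem comes from the following estimate. For a set of integer matrices, $\rk$ denotes the least rank of its elements. A subgroup $\cL\subset\Z^{R\times R}$ is \emph{saturated} if the quotient is torsion-free.

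\begin{proposition}\label{prop:rank}
Given an odd integer $m\ge3$, a saturated subgroup $\cL\subset\Z^{R\times R}$ and a matrix $P\in\Z^{R\times R}$, one can compute an elementary ODE-LSTM whose i-o map $p$ satisfies
\[
d+\min\{m+1,\ \rk(cP+\cL)\}\ \le\ \mu_1(p)\ \le\ \mu_\pol(p)\ \le\ d+\rk(P+\cL)+3 .
\]
Here $c=2\cdot m!$, and $d=\trdeg\cA_{obs}(p)$ depends only on $m$ and $R$.
\end{proposition}

The proof occupies Subsections~\ref{ss:con}--\ref{ss:low}. The cells of the network move on a $d$-dimensional manifold $M$ whose tangent bundle encodes $P$ modulo $\cL$. A matrix of rank $r$ in $P+\cL$ tells us how to add $r$ hidden angles that make this bundle stably trivial. Three more variables then give a polynomial system. Conversely, the hidden variables of any small realization produce a matrix of small rank.

\subsection{Checking minimality of polynomial systems}

Corollary~\ref{cor} does not by itself exclude a test for minimality of a given system. Indeed, a search for equivalent polynomial systems also finds systems whose hidden states blow up, and these are not realizations. We therefore prove this separately, in Subsection~\ref{ss:check}.

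\begin{theorem}\label{thm:check}
One can compute polynomial systems $\mathscr P_a$, $a\in\mathbb N$, such that $\mathscr P_a$ is minimal if and only if $a\in\mathcal D$. They have rational data, fixed dimension and bounded degree, and their solutions from the initial state exist for all inputs and all $t\ge0$.
\end{theorem}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:rank}: the network}\label{ss:con}

Let $H=U(1)^R\times U(m)^R$, with Lie algebra $\mathfrak h$. Let $L_i$ and $V_s$, for $1\le i,s\le R$, be the defining representations of the factors. Put $L^\lambda=\bigotimes_iL_i^{\lambda_i}$ for $\lambda\in\Z^R$. For $X\in\Z^{R\times R}$ with columns $X_s$, define
\[
\tau(X)=\bigoplus_{s=1}^R\Big((L^{X_s}\otimes V_s)\oplus(L^{-X_s})^{\oplus m}\oplus V_s^*\Big).
\]
Let $\rho_1=\tau(P)\oplus\tau(-P)\oplus\mathfrak h_\C$, and let $\rho_2,\dots,\rho_J$ be the representations
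\begin{equation}\label{eq:rel}
L_i\oplus L_i^{-1},\qquad L_i\oplus L_j\oplus(L_iL_j)^{-1},\qquad V_s\oplus V_s^*,\qquad \tau(X),
\end{equation}
where $X$ runs through a list of $R^2$ generators of $\cL$, possibly with repetitions. Add trivial summands so that all the $\rho_j$ have dimension $N=\dim\rho_1>m$. Identifying $\C^N$ with $\R^{2N}$ gives $U(N)\subset\Sp(2N,\R)$, and so an embedding
\[
\rho=(\rho_1,\dots,\rho_J):H\longrightarrow G:=\Sp(2N,\R)^J .
\]

Let $W=\tau(P)\oplus\mathfrak h$, a real invariant subspace of $\rho_1$, and let $\mathrm{pr}$ be the orthogonal projection onto it. The group $H$ acts freely on $Y=G\times W$ by $h(q,e)=(\rho(h)q,\rho_1(h)e)$. Put
\[
d_0=\dim(H\backslash Y)=\dim G+6mR,\qquad \ell=d_0+R,\qquad M=(H\backslash Y)\times(\R^{2\ell}\setminus\{0\}).
\]
The dimension $d=d_0+2\ell$ of $M$ depends only on $m$ and $R$.

We denote a representation of $H$ and its associated vector bundle by the same symbol. Left invariant vector fields trivialize $TG$ equivariantly. So $TM\oplus\mathfrak h$ is the sum of $W$ and a trivial bundle, and in real K-theory
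\begin{equation}\label{eq:TM}
[TM]=[\tau(P)]+\text{const}.
\end{equation}

Let $\Gamma=(G\ltimes\R^{2N})\times\Sp(2\ell,\R)$, where $G$ acts on $\R^{2N}$ through its first factor. This connected group acts on the right on $Y\times(\R^{2\ell}\setminus\{0\})$ by
\[
(q,e,v)\cdot(g,b,g')=(qg,\ e+\mathrm{pr}(q_1b),\ vg'),
\]
where $v$ is a row vector. The action is transitive and commutes with $H$, so $\Gamma$ acts transitively on $M$. Both actions are linear in $(q,e,v)$ and defined over $\Q$.

For $A,B$ in the Lie algebra of $\Gamma$ put $A_u=A+uB$. A \emph{word} is a finite list $\omega=((u_i,t_i))_{i\le l}$ of input values $u_i\in\{0,1\}$ and durations $t_i>0$. Its product is $\gamma_\omega=e^{t_1A_{u_1}}\cdots e^{t_lA_{u_l}}$. The next lemma uses the recurrence argument of \cite{JS}.

\begin{lemma}\label{lem:control}
One can compute rational generators $A,B$ of the Lie algebra of $\Gamma$, with $B$ diagonal and as small as we wish, such that:
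\begin{enumerate}
\item every element of $\Gamma$ is the product of a word;
\item for $\gamma$ in a neighborhood $O$ of $1$ there is a word $\omega(\gamma)$ with product $\gamma$, whose input values are fixed and whose durations depend smoothly on $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak s=\mathfrak{sp}(2N,\R)^J\oplus\mathfrak{sp}(2\ell,\R)$. Choose a rational diagonal $B\in\mathfrak s$ on which the roots of $\mathfrak s$ and the weights of $\R^{2N}$ take distinct nonzero values. The elements of $\mathfrak s$ with positive definite quadratic Hamiltonian form an open set. Choose a rational $A'$ in this set with all root components nonzero, and let $A=A'+(1,\dots,1)\in\mathfrak s\ltimes\R^{2N}$. Scale $B$ down so that $A'+B$ is in the same open set.

The Lie algebra generated by $A$ and $B$ contains the components of $A$ in the eigenspaces of $\operatorname{ad}B$. It thus contains all root vectors and $\R^{2N}$, so it is the whole Lie algebra.

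The linear part of $A_u$ is invertible, and its flow preserves a positive definite form. Hence $\{e^{tA_u}\}$ is conjugate, by a translation, to a relatively compact group. In particular, $e^{-tA_u}$ is a limit of elements $e^{t'A_u}$ with $t'>0$. The semigroup of products of words is therefore dense in $\Gamma$.

Take the map of (R3). By density, it has a regular point whose image has its inverse in this semigroup. Appending a word for that inverse gives a map with a regular point over $1$, and a local section proves the second point. A semigroup that contains a neighborhood of $1$ in a connected group is the whole group, which proves the first point.
\end{proof}

By (R2), compute generators $\varphi_1=1,\varphi_2,\dots$ of the $H$-invariant polynomials in $(q,e)$. Every smooth function on $H\backslash Y$ extends to a smooth invariant function of $(q,e)$, and so factors smoothly through $\varphi=(\varphi_i)$. Thus $\varphi$ is a smooth embedding of $H\backslash Y$. Put
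\[
y(q,e,v)=\sum_i\varphi_i(q,e)\,v_1^{\,i},\qquad \eta_0=(1,0,(1,0,\dots,0)),
\]
and let $p$ be the i-o map whose value at the end of a word $\omega$ is $y(\eta_0\gamma_\omega)$.

Let $\mathcal V$ be the span of the $\Gamma$-translates of $y$. It is finite dimensional. It is also the smallest space of polynomials that contains $y$ and is stable under the derivations given by $A$ and $B$, so it can be computed. It does not depend on the scale of $B$. The derivation $B$ is diagonal on monomials, with rational eigenvalues, so $\mathcal V$ has a rational eigenbasis $\psi=(\psi_j)$. Scale $B$ so that the eigenvalues on $\mathcal V$ lie in $(-\frac12,\frac12)$. Along a trajectory, $x=\psi(q,e,v)$ then satisfies an equation \eqref{eq:bil}, and $y$ is linear in $x$. Hence $p$ is the i-o map of an elementary ODE-LSTM.

\begin{lemma}\label{lem:emb}
The map $\psi$ induces a smooth embedding of $M$, and $\trdeg\cA_{obs}(p)=d$.
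\end{lemma}

\begin{proof}
The diagonal subgroup of $\Sp(2\ell,\R)$ separates the terms of $y$, so $\varphi_iv_1^i\in\mathcal V$. Translating again gives $\varphi_iv_j^i\in\mathcal V$ for all $i,j$. In particular, the $v_j$ are linear functions of $\psi$. Where $v\neq0$, the functions
\[
\varphi_i=\sum_j(\varphi_iv_j^i)\,v_j^i\Big/\sum_jv_j^{2i}
\]
are then smooth functions of $\psi$. Since $(\varphi,v)$ embeds $M$, so does $\psi$.

By Lemma~\ref{lem:control}, the reachable set of the cells is $\psi(M)$. So $\cA_{obs}(p)$ is the algebra of polynomial functions on a semialgebraic set of dimension $d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}: the upper bound}

The following algebraic form of a tubular neighborhood turns a stably trivial tangent bundle into a bound on the number of polynomial coordinates.

\begin{lemma}\label{lem:gen}
Let $\cO$ be the coordinate ring of a smooth irreducible affine $\R$-variety of dimension $z$ whose tangent module is stably free. Let $v=(v_1,\dots,v_l)$ with $l>z$. There is $g\in\cO[v]$, without real zeros, such that the $\R$-algebra $\cO[v][1/g]$ is generated by $z+l+3$ elements.
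\end{lemma}

\begin{proof}
By (R4), write $\cO=\cA/I$ with $\cA=\R[w_1,\dots,w_{z+l}]$. The normal module is stably free of rank $l$, hence free. Lift a basis to vectors $n_1,\dots,n_l\in\cO^{z+l}$. With new variables $s=(s_1,\dots,s_l)$, the substitution $w=x+\sum_is_in_i(x)$, where $x$ is a point of the variety, makes $\cO[s]$ an $\cA$-algebra.

This algebra is \'etale along $s=0$, and $I$ generates the ideal $(s)$ modulo $(s)^2$. By Nakayama's lemma there is $g_0\equiv1 \bmod (s)$ such that $\mathcal E=\cO[s][1/g_0]$ is \'etale over $\cA$ and $I\mathcal E=(s)$. In particular $\mathcal E/I\mathcal E=\cO$.

Take $\cB\subset\mathcal E$ as in (R5). The map $\cB/I\cB\to\cO$ is surjective and defines an open immersion, so $\cB/I\cB=\cO\times\cB'$. Lift $(1,0)$ to $\theta\in\cB$. Since $\cA\to\cO$ is onto, we have $\theta\cB\subset\cA\theta+I\cB$. Apply the Cayley--Hamilton theorem to multiplication by $\theta$ on the finite $\cA$-module $\cB/\cA[\theta]$. It gives $\alpha\in\cA[\theta]$, congruent to a power of $\theta$ modulo $I$, with $\alpha\cB\subset\cA[\theta]$.

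The closed subset $\Spec\cO$ of $\Spec\cB$ lies in the open subset $\Spec\mathcal E$. So there is $\beta\in\cB$, with image $1$ in $\cO$, such that $\cB[1/\beta]=\mathcal E[1/\beta]$. The element $Q=\alpha^2\beta$ belongs to $\cA[\theta]$ and has image $1$ in $\cO$. Inverting it gives
\begin{equation}\label{eq:std}
\R[w,\theta,1/Q]=\mathcal E[1/Q]=\cO[s][1/g_1],\qquad\text{for some } g_1=1+\sum_{\nu\ne0}a_\nu(x)s^\nu .
\end{equation}

Put $\Lambda=\big(1+\sum_\nu(1+a_\nu^2)\big)(1+|v|^2)$ and substitute $s=v/\Lambda$. At every real point we then have $|g_1(x,v/\Lambda)-1|\le\frac12$. Hence the ring obtained from $\cO[v]$ by inverting $\Lambda$ and $g_1(x,v/\Lambda)$ has the form $\cO[v][1/g]$, where $g$ has no real zero. By \eqref{eq:std} and $v=\Lambda s$, it is generated by the images of $w$, $\theta$, $1/Q$, together with $\Lambda$ and $1/\Lambda$. As $Q$ is a polynomial in $w$ and $\theta$, the two inverses can be replaced by $1/(Q\Lambda)$.
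\end{proof}

Let $X\in P+\cL$ have least rank $r$, and let $\lambda_1,\dots,\lambda_r$ be a basis of the lattice spanned by its columns. Let $H'\subset H$ be the common kernel of the characters $L^{\lambda_j}$. It has codimension $r$. Since $H'$ is reductive, the algebraic quotient $H'\backslash G$ is smooth and affine, and $G$ is a principal $H'$-bundle over it. So $\R[Y]^{H'}$ is the coordinate ring of a vector bundle over $H'\backslash G$. This is a smooth irreducible affine variety of dimension $d_0+r<2\ell$.

Let $\varepsilon_1,\dots,\varepsilon_N$ be the standard basis of $\C^N$. The maps $q\mapsto q_j\varepsilon_i$ are equivariant, so they are sections of the bundle $\rho_j$. At a real point they span a Lagrangian subspace over $\R$, so they form a complex basis. Thus
\[
\Delta=\prod_j\big|\det\nolimits_\C(q_j\varepsilon_1,\dots,q_j\varepsilon_N)\big|^2
\]
is an invariant polynomial with no zero on $Y$. Put $\cO=\R[Y]^{H'}[1/\Delta]$. Every $\rho_j$ defines a free module over $\cO\otimes\C$.

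We compute in the ring $K_0(\cO\otimes\C)$, with $\chi_i=L_i-1$. The first three families in \eqref{eq:rel} give successively $\chi_i^2=0$, $\chi_i\chi_j=0$ and $V_s^*=2m-V_s$. Therefore $L^\lambda=1+\sum_i\lambda_i\chi_i$ for every $\lambda\in\Z^R$, and for every integer matrix $X'$,
\[
\tau(X')-3mR=\sum_s(L^{X'_s}-1)(V_s-m)=\sum_{i,s}X'_{is}\,\chi_i(V_s-m).
\]
This class is additive in $X'$. It vanishes on $\cL$, by the last family in \eqref{eq:rel}. It vanishes at $X$, because each $L^{X_s}$ is trivial on $H'$. So it vanishes at $P$, and $\tau(P)$ is stably free over $\cO\otimes\C$, hence over $\cO$.

The representation $\mathfrak h$ of $H'$ is its adjoint representation plus a trivial one. So the computation of \eqref{eq:TM} applies over $\cO$, and shows that the tangent module of $\cO$ is stably free. Lemma~\ref{lem:gen}, with $l=2\ell$, gives a localization $\cO[v][1/g]$ with generators $\xi_1,\dots,\xi_n$, where $n=d+r+3$.

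The derivations $A_u$ commute with $H'$, so they preserve $\R[Y]^{H'}[v]$ and its localizations. Hence $A_u\xi=f_u(\xi)$ and $y=h(\xi)$ for some polynomial maps $f_u,h$. The functions $\xi_i$ have no pole on $Y\times\R^{2\ell}$. Evaluated along the trajectory from $\eta_0$, they solve \eqref{eq:sys} for all $t\geq 0$. Thus $\mu_\pol(p)\le d+r+3$.

\subsection{Proof of Proposition \ref{prop:rank}: the lower bound}\label{ss:low}

Consider a $C^1$ realization \eqref{eq:sys} of $p$, of dimension $n=d+\delta$. Let $Z$ be its reachable set, and let $\Phi_\omega$ be its flow along the word $\omega$. Each $\Phi_\omega$ is $C^1$ on an open set containing $Z$. We may assume $\delta\le m$, and we must find a matrix of rank at most $\delta$ in $cP+\cL$.

\medskip\noindent\emph{Step 1: a map to $M$.}
By Lemma~\ref{lem:control}, each $\psi_j$ is a linear combination of finitely many translates $y(\,\cdot\,\gamma_\omega)$. The same combinations of the functions $h\circ\Phi_\omega$ define a $C^1$ map near $Z$. It sends $\Phi_{\omega'}(\xi_0)$ to $\psi(\eta_0\gamma_{\omega'})$ for every word $\omega'$. Compose it with a tubular retraction onto $\psi(M)$ and with $\psi^{-1}$ (Lemma~\ref{lem:emb}). We get a $C^1$ map $\pi$ from a neighborhood of $Z$ to $M$, with $\pi(Z)=M$ and
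\begin{equation}\label{eq:lift}
\pi\big(\Phi_{\omega(\gamma)}(\xi)\big)=\pi(\xi)\gamma\qquad(\xi\in Z,\ \gamma\in O).
\end{equation}

Let $\Omega\subset\R^n$ be the open set where $\pi$ is a submersion. Differentiating \eqref{eq:lift} in $\gamma$ shows that $\Phi_{\omega(\gamma)}(Z)\subset Z\cap\Omega$. In particular $\delta\ge0$ and $\pi(Z\cap\Omega)=M$. On $\Omega$, the bundle $\pi^*TM\oplus\ker d\pi$ is trivial, and $\ker d\pi$ has rank $\delta\le m$. Consequently
\begin{equation}\label{eq:die}
\pi^*o=0\ \text{ in } H^{2m+2}(\Omega),\qquad\text{where } o=c_{m+1}(-TM\otimes\C).
\end{equation}
Up to sign, the Chern class $o$ is a Pontryagin class of the normal bundle of $M$.

\medskip\noindent\emph{Step 2: a test complex.}
Let $K_1$ and $K_2$ be wedges of $R$ spheres of dimensions $2$ and $2m$, with cohomology generators $t_i$ and $b_s$. Identify $H^{2m+2}(K_1\times K_2)$ with $\Z^{R\times R}$ by
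\[
X\longmapsto[X]=\sum_{i,s}X_{is}\,t_ib_s .
\]
By the relative Hurewicz theorem, $\pi_{2m+2}(K_1\times K_2,K_1\vee K_2)$ is the dual lattice. Attach $(2m+2)$-cells to $K_1\vee K_2$ along a basis of the annihilator of $\cL$. This gives a simply connected finite complex $K$ and a map $K\to K_1\times K_2$. The cohomology of $K$ is free and lies in degrees $0,2,2m,2m+2$. The $t_i$ and the $b_s$ are bases in degrees $2$ and $2m$. Since $\cL$ is saturated, $X\mapsto[X]$ identifies $H^{2m+2}(K)$ with $\Z^{R\times R}/\cL$.

Pull back to $K$ line bundles $L_i$ from $K_1$ and bundles $V_s$ of rank $m$ from $K_2$, with $\ch L_i=1+t_i$ and $\ch V_s=m+b_s$ (R6). They define a principal $H$-bundle on $K$. We have $t_it_j=0$ and $b_s^2=0$, and $\ch V_s^*=m-b_s$ because $m$ is odd. It follows that
\[
\ch\tau(X)=3mR+[X],\qquad \ch(V_s\otimes V_s^*)=m^2 .
\]
So every $\rho_j$ has constant Chern character on $K$, and is trivial by (R6).

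Unitary trivializations of the $\rho_j$ form an $H$-equivariant map from the principal bundle to $U(N)^J\subset G$. Setting $e=0$ and fixing $v$, we obtain a map $\kappa:K\to M$ under which the bundles $L_i,V_s$ of $M$ pull back to those of $K$.

By \eqref{eq:TM}, and since $m+1$ is even, $\kappa^*\ch(-TM\otimes\C)=\text{const}-2[P]$. The Chern classes $c_1,\dots,c_m$ of this virtual bundle on $K$ therefore vanish. Newton's formula then reads $c_{m+1}=(-1)^m\,m!\,\ch_{m+1}$, and gives
\begin{equation}\label{eq:o}
\kappa^*o=[cP].
\end{equation}

\medskip\noindent\emph{Step 3: a substitute for a fibration.}
Let
\[
T=\{(k,\xi)\in K\times(Z\cap\Omega):\ \kappa(k)=\pi(\xi)\},
\]
with projection $\varpi:T\to K$. Each fiber $T_k$ is a nonempty subset of a $\delta$-dimensional manifold, so its cohomology vanishes above degree $\delta$. By \eqref{eq:die} and \eqref{eq:o}, $\varpi^*[cP]=0$.

The realization need only be complete forwards in time, so we cannot assume that $\varpi$ is a fibration. Instead we use the map $S(k,\xi)=(k,\Phi_{\omega(1)}(\xi))$, which sends each fiber into itself, and we invert its action on cohomology, in the spirit of \cite{MS}. For $T'\subset T$ with $S(T')\subset T'$, put
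\[
\hat H^*(T')=\varinjlim\big(H^*(T')\xrightarrow{S^*}H^*(T')\xrightarrow{S^*}\cdots\big).
\]

Let $k_0\in K$. A local section of the orbit map $\Gamma\to M$ gives, on a neighborhood $U$ of $k_0$, a continuous map $\gamma:U\to\Gamma$ with $\kappa(k)=\kappa(k_0)\gamma(k)$. Shrink $U$ so that $\gamma(k)^{-1}\gamma(k')\in O$ for all $k,k'\in U$. By \eqref{eq:lift}, the formula
\[
\lambda\big((k,\xi),k'\big)=\big(k',\ \Phi_{\omega(\gamma(k)^{-1}\gamma(k'))}(\xi)\big)
\]
defines a continuous map $\varpi^{-1}(U)\times U\to T$, and $\lambda(\zeta,\varpi\zeta)=S\zeta$.

Let $U'\subset U$ be open and contractible, and let $k\in U'$. Consider the inclusion $\iota:T_k\to\varpi^{-1}(U')$ and the map $\lambda_k=\lambda(\cdot,k)$ in the other direction. Then $\lambda_k\iota=S$, and a contraction of $U'$ to $k$ gives a homotopy between $\iota\lambda_k$ and $S$. Hence $S^*$ kills the kernel of $\iota^*$, and the image of $\iota^*$ contains that of $S^*$. As $\iota$ commutes with $S$, it induces an isomorphism
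\[
\hat H^*(\varpi^{-1}(U'))\cong\hat H^*(T_k).
\]
Such sets $U'$ form a basis of the topology of $K$. So the sheaf associated with $U'\mapsto\hat H^*(\varpi^{-1}(U'))$ is locally constant. It is constant because $K$ is simply connected. Its stalk $F^*=\hat H^*(T_k)$ is a graded ring that vanishes above degree $\delta$.

The map $S$ acts on the Leray spectral sequence of $\varpi$ and respects products. Taking the direct limit, which is exact, and using (R7), we obtain a multiplicative spectral sequence
\[
E_2^{i,j}=H^i(K)\otimes F^j\ \Longrightarrow\ \hat H^{i+j}(T).
\]

\medskip\noindent\emph{Step 4: the matrix.}
Since $\varpi^*[cP]=0$, the element $[cP]\otimes1$ of $E_2^{2m+2,0}$ is killed by differentials. These can come only from the bidegrees $(2m,1)$, $(2,2m-1)$ and $(0,2m+1)$. The last two vanish, because $\delta\le m<2m-1$. Thus
\[
[cP]\otimes1=d_2\Big(\sum_sb_s\otimes x_s\Big)\qquad\text{for some }x_1,\dots,x_R\in F^1 .
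\]
Write $d_2(1\otimes x)=\sum_it_i\otimes\partial_ix$. Each $\partial_i$ is a graded derivation of $F^*$ of degree $-1$. The matrix $X_{is}=\partial_ix_s$ has entries in $F^0$, and the last display says that
\begin{equation}\label{eq:lin}
\phi(X)=\phi(cP)\qquad\text{for every $\phi$ in a basis of the annihilator of }\cL.
\end{equation}
A product of $\delta+1$ of the $x_s$ lies in $F^{\delta+1}=0$. Applying $\delta+1$ of the $\partial_i$ to it gives, up to sign, the corresponding minor of $X$. So all minors of $X$ of order $\delta+1$ vanish.

These conditions and \eqref{eq:lin} are finitely many polynomial equations with integer coefficients. They hold in the direct limit $F^0$, so they hold for suitable representatives in $H^0(T_k)$. That ring consists of the locally constant integer functions on $T_k$. Evaluating at a point gives an integer matrix of rank at most $\delta$ that satisfies \eqref{eq:lin}. It lies in $cP+\cL$ because $\cL$ is saturated. This completes the proof of Proposition~\ref{prop:rank}.

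\subsection{Proof of Theorem \ref{thm:main}}\label{ss:main}

Take $m=2r-1$ and $c=2\cdot m!$. By naming intermediate values, rewrite $\Theta(a,x)=0$ as a system of equations of the forms
\[
x_i=ax_0,\qquad x_i+x_j=x_l,\qquad x_ix_j=x_l,\qquad\text{with }x_0=1 .
\]
For each of its unknowns, add unknowns and equations for the successive squares $x_i^2,x_i^4,\dots,x_i^{2^c}$. A solution with all unknowns in $\frac1c\Z$ is then integral, since the $2^c$-th power of each original denominator divides $c$. Call the unknowns $x_0,\dots,x_{k'}$. Their number does not depend on $a$.

Let $\mathcal N$ be the group of symmetric integer matrices $(X_{ij})_{0\le i,j\le k'}$ that satisfy the corresponding linear equations
\[
X_{0i}=aX_{00},\qquad X_{0i}+X_{0j}=X_{0l},\qquad X_{ij}=X_{0l}.
\]
If $a\in\mathcal D$, a solution $x$ gives the matrix $xx^T\in\mathcal N$, which has rank one and corner entry $1$. Conversely, if $X\in\mathcal N$ has rank one and $X_{00}=c$, then $x_i=X_{0i}/c$ is a solution in $\frac1c\Z$, so $a\in\mathcal D$.

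Put $R=r(k'+1)$. Integer linear algebra decides whether some $P_0\in\mathcal N$ has corner entry $1$. If there is none, then $a\notin\mathcal D$, and we take $\cL=0$ and $P=I_R$. Otherwise we take, with $r$ equal blocks,
\[
P=\operatorname{diag}(P_0,\dots,P_0),\qquad \cL=\{\operatorname{diag}(X,\dots,X):\ X\in\mathcal N,\ X_{00}=0\}.
\]
In both cases $\cL$ is saturated. If $a\in\mathcal D$, then $\rk(P+\cL)\le r$. If $a\notin\mathcal D$, then $\rk(cP+\cL)\ge2r=m+1$. Proposition~\ref{prop:rank} now gives the theorem.

\subsection{Proof of Theorem \ref{thm:check}}\label{ss:check}

We pass from integer to real variables by Richardson's method \cite{Rich}. An extra variable $x_0$ stands in for the number $\pi$ (compare \cite{Lacz}). For $x=(x_1,\dots,x_k)$ put
\[
w_0=\exp(x_0^2+\mathrm ix_0),\qquad w_j=\exp(x_j^2+\mathrm ix_0x_j)\quad(1\le j\le k).
\]
Fix an integer polynomial $D(a,x)$ that bounds $|\nabla_x\Theta|^2$ on the unit cube centered at $x$, and set
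\[
F=\Theta(a,x)^2+2(1+|x|^2)D(a,x)\sum_{j=0}^k(\operatorname{Im}w_j)^2+(x_0-3)^2-\tfrac14 .
\]
If $x$ is an integer zero of $\Theta(a,\cdot)$ and $x_0=\pi$, then $F<0$.

If $a\notin\mathcal D$, then $F\ge\frac14$ everywhere. This is clear when $|x_0-3|\ge1$. Otherwise $|x_0-\pi|\le2|\sin x_0|$, so a nearest integer point $x^*$ satisfies
\[
|x_j-x_j^*|\le\tfrac12|\sin\pi x_j|\le|\operatorname{Im}w_j|+|x_j|\,|\operatorname{Im}w_0| .
\]
The bound then follows from $1\le\Theta(a,x^*)^2\le2\Theta(a,x)^2+2D(a,x)|x-x^*|^2$.

Next, the affine vector fields
\[
\mathsf V_1=(0,\ \zeta_1,\ 2\zeta_2+1),\qquad \mathsf V_2=(2\zeta_2+1,\ \zeta_3-\zeta_1,\ -2\zeta_2-1)
\]
are tangent to the hyperboloid $\mathcal Q=\{\zeta_1\zeta_3=\zeta_2(\zeta_2+1)\}\subset\R^3$, and are independent at $0$. On $\mathcal Q$, the plane vector $\nu=(\zeta_1-\zeta_3,\ 2\zeta_2+1)$ satisfies $|\nu|^2=1+(\zeta_1+\zeta_3)^2$. The field $\mathsf V_2$ rotates $\nu$ at angular speed $2$.

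The state of $\mathscr P_a$ is $(\vartheta,x_0,x,w,g,\zeta)\in\R^n$, where $n=3k+8$, and its output is the whole state. For every input, $\dot\vartheta=1$. Each input value performs one of the following actions, leaving the rest of $(x_0,x,\zeta)$ fixed:
\[
\dot x_j=1,\qquad \dot x_j=-1\quad(0\le j\le k),\qquad \dot\zeta=g\mathsf V_1,\qquad \dot\zeta=g\mathsf V_2,\qquad\text{no action}.
\]
The variables $w_j$ and $g=\frac14e^{-\vartheta F}$ obey the polynomial equations given by the chain rule. Initially $w_j=1$, $g=\frac14$, and the other variables are $0$. All data are rational. Solutions exist for all $t\geq 0$, because the equation for $\zeta$ is affine.

\medskip
Suppose that $a\notin\mathcal D$. Then $\int_0^\infty g\,dt\le1$ for every input. The polynomial map $\zeta=(s_1,\ s_1s_2,\ s_2(s_1s_2+1))$ sends the plane vector fields $(0,1)$ and $(1+2s_1s_2,\,-1-s_2^2)$ to $\mathsf V_1$ and $\mathsf V_2$. Replace $\zeta$ by $s$, with $s(0)=0$. We have $|\arctan s_2|\le\int g\,dt\le1<\pi/2$, and the equation for $s_1$ is affine, so solutions exist for all time. This is a polynomial realization of dimension $n-1$, and $\mathscr P_a$ is not minimal.

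\medskip
Suppose that $a\in\mathcal D$. Applying $\mathsf V_1$, then $\mathsf V_2$, then each $\dot x_j=1$, and then no action, we reach an open set of values of $(\vartheta,x_0,x,\zeta)$ in $\R^{k+2}\times\mathcal Q$. The exponents of the $w_j$ and $\bar w_j$ are linearly independent polynomials without constant term, so these functions are algebraically independent over $\C(x_0,x)$. Wherever $F\ne0$, the function $g$ is transcendental in $\vartheta$. Hence the reachable set is Zariski dense in the hypersurface $\R^{n-3}\times\mathcal Q$.

Let $h:\R^{n'}\to\R^n$ be the output map of a polynomial realization with $n'<n$. The Zariski closure of $h(\R^{n'})$ is irreducible, has dimension at most $n-1$, and contains this hypersurface. So it equals the hypersurface. Thus $\nu\circ h$ is a polynomial map $\R^{n'}\to\R^2\setminus\{0\}$, and it has a continuous argument on $\R^{n'}$. The zero set of its second component has finitely many connected components. The argument therefore takes only finitely many values in $\pi\Z$, and by connectedness it is bounded.

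Now steer $x_0$ to $\pi$ and $x$ to an integer zero of $\Theta(a,\cdot)$, and then apply $\mathsf V_2$ forever. From then on $g\ge\frac14$, so the argument of $\nu$ is unbounded. This contradiction shows that $\mathscr P_a$ is minimal.

\section{Examples}

\begin{example}\label{ex:cp}
Hidden states can lower the dimension. Let $A_0,A_1$ generate $\mathfrak{su}(k+1)$, and consider $\dot\Pi=[A_u,\Pi]$, started at an orthogonal projection of rank one, with output $\Pi$. The canonical state manifold is $\C P^k$. For even $k$ it has no immersion in $\R^{3k-1}$, because its normal Pontryagin class $(1+t^2)^{-k-1}$ has a nonzero term $t^k$. Yet $\dot\xi=A_u\xi$, $y=\xi\xi^*$ is a polynomial realization on $\R^{2k+2}$. The phase of $\xi$ is a hidden angle of the kind used in our upper bound.
\end{example}

\begin{example}
The transcendence degree can be far from the minimal dimension. In Proposition~\ref{prop:rank} take $\cL=0$, $P=I_R$ and an odd $m\ge\max(3,R)$. The resulting ODE-LSTM satisfies
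\[
\trdeg\cA_{obs}(p)+R\ \le\ \mu_1(p)\ \le\ \mu_\pol(p)\ \le\ \trdeg\cA_{obs}(p)+R+3 .
\]
\end{example}

\begin{example}
Stability does not help. Replacing $\mathfrak U^0$ by $\mathfrak U^0-\lambda I$ multiplies the output by $e^{-\lambda t}$. For a large integer $\lambda$, both modes of \eqref{eq:bil} become contractions in the Euclidean norm. One extra state $e^{\pm\lambda t}$ converts a realization of either i-o map into a realization of the other, so $\mu_1$ and $\mu_\pol$ change by at most one. Since the gap in Theorem~\ref{thm:main} is arbitrarily large, Corollary~\ref{cor} holds for ODE-LSTMs with contracting cell dynamics.
\end{example}

\section{Conclusions and perspectives}

We have shown that the least number of state variables of an exact realization of an ODE-LSTM cannot be computed, and that minimality of polynomial systems cannot be decided. So the sufficient conditions of \cite{GDHP} for minimality of a polynomial system cannot be completed into an effective characterization.

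Our results concern exact realization on an infinite horizon, and the dimensions involved are very large. They do not address minimality among ODE-LSTMs with fixed activations, where each dimension allows only finitely many parameters. It would be useful to know the smallest dimension in which undecidability occurs, and whether it persists for stable networks when an output error is allowed.

\begin{thebibliography}{99}\small
\bibitem{AS} F. Albertini, E. D. Sontag, For neural networks, function determines form, Neural Networks 6 (1993).
\bibitem{AH} M. F. Atiyah, F. Hirzebruch, Vector bundles and homogeneous spaces, Proc. Sympos. Pure Math. 3 (1961).
\bibitem{Bart} Z. Bartosiewicz, Minimal polynomial realizations, Math. Control Signals Systems 1 (1988).
\bibitem{Bass} H. Bass, Algebraic K-Theory, Benjamin, 1968.
\bibitem{Boreale} M. Boreale, Algebra, coalgebra, and minimization in polynomial differential equations, arXiv:1710.08350.
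\bibitem{Bredon} G. E. Bredon, Sheaf Theory, 2nd ed., Springer, 1997.
\bibitem{CKMVW} M. \v Cadek, M. Kr\v c\'al, J. Matou\v sek, L. Vok\v r\'inek, U. Wagner, Extendability of continuous maps is undecidable, Discrete Comput. Geom. 51 (2014).
\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, NeurIPS, 2018.
\bibitem{DIR} P. D'Alessandro, A. Isidori, A. Ruberti, Realization and structure theory of bilinear dynamical systems, SIAM J. Control 12 (1974).
\bibitem{DP} T. Defourneau, M. Petreczky, Realization theory of recurrent neural networks and rational systems, arXiv:1903.05609.
\bibitem{Derksen} H. Derksen, Computation of invariants for reductive groups, Adv. Math. 141 (1999).
\bibitem{GDHP} M. Gonzalez, T. Defourneau, H. Hajri, M. Petreczky, Realization theory of recurrent neural ODEs using polynomial system embeddings, arXiv:2205.11989.
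\bibitem{HS} S. Hochreiter, J. Schmidhuber, Long short-term memory, Neural Comput. 9 (1997).
\bibitem{Hus} D. Husemoller, Fibre Bundles, 3rd ed., Springer, 1994.
\bibitem{Jakubczyk} B. Jakubczyk, Existence and uniqueness of realizations of nonlinear systems, SIAM J. Control Optim. 18 (1980).
\bibitem{JS} V. Jurdjevic, H. J. Sussmann, Control systems on Lie groups, J. Differential Equations 12 (1972).
\bibitem{Krener} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974).
\bibitem{KS} M. D. Kvalheim, E. D. Sontag, Autoencoding dynamics: topological limitations and capabilities, arXiv:2511.04807.
\bibitem{Lacz} M. Laczkovich, The removal of $\pi$ from some undecidable problems involving elementary functions, Proc. Amer. Math. Soc. 131 (2003).
\bibitem{Liu} Z. Liu, The complexity of minimal positive realization, arXiv:2610.27962.
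\bibitem{MW} F. Manin, S. Weinberger, Algorithmic aspects of immersibility and embeddability, arXiv:1812.09413.
\bibitem{Mat} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{MS} D. McDuff, G. Segal, Homology fibrations and the ``group-completion'' theorem, Invent. Math. 31 (1976).
\bibitem{NP} J. N\v emcov\'a, M. Petreczky, Local Nash realizations, arXiv:1305.0441.
\bibitem{NvS} J. N\v emcov\'a, J. H. van Schuppen, Realization theory for rational systems: minimal rational realizations, Acta Appl. Math. 110 (2010).
\bibitem{Rich} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968).
\bibitem{Schwarz} G. W. Schwarz, Smooth functions invariant under the action of a compact Lie group, Topology 14 (1975).
\bibitem{Srinivas} V. Srinivas, On the embedding dimension of an affine variety, Math. Ann. 289 (1991).
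\bibitem{Stacks} The Stacks Project Authors, The Stacks Project.
\bibitem{Sussmann} H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, Math. Systems Theory 10 (1977).
\end{thebibliography}
\end{document}
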